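\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\Nr}{\mathcal N}
\newcommand{\Cr}{\mathcal C}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}

\title{\bf Finite-horizon Consumption and Investment with Costly Income Adjustment: A Short Proof by Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

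\begin{abstract}
\noindent
We consider an investor with power utility whose wealth must stay nonnegative and who can buy additional labor income, irreversibly and at a fixed unit price, until a given retirement date. Suppose that the market price of risk is nonzero, the Merton consumption rate is positive, and the unit price is below the value of a perpetuity. Ha and Jeon proved that this problem has two infinitely differentiable free boundaries, one of which comes in from infinity at a positive time to retirement, and that its value function is classical at positive wealth. We give a shorter proof of their theorem, with all of its bounds and asymptotics. Each of the two constraints can be enforced by a truncation, and both truncations preserve the convexity of the inverse consumption policy. Alternating them with the heat semigroup constructs the solution on the whole horizon at once. Smooth fit separates the two contact sets, so each free boundary belongs locally to an ordinary obstacle problem, and one lemma proves both smooth. The only parabolic theory we use is linear.
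\end{abstract}

\section{Introduction}\label{sec:intro}

A worker who cannot borrow against her wages has two competing uses for her savings. She can keep them as a buffer, or she can spend them on training that raises her wage until she retires. \citet{HaJeon2026} model this choice as a consumption and investment problem with a state constraint and a singular control. The solution is governed by two free boundaries in the ratio of consumption to income. Wealth runs out at the lower one, and income is bought at the upper one. Close to retirement a purchase cannot pay for itself, so the upper boundary exists only when the time to retirement exceeds a critical value, at which it comes in from infinity.

Their main theorem \citep[Theorem 2.4]{HaJeon2026} concerns power utility, a nonzero market price of risk, a positive Merton consumption rate, and a price of income below the value of a perpetuity. It states that both boundaries are smooth and that the value function solves the dynamic programming equation classically at positive wealth. It also describes the lower boundary near retirement, bounds the blow-up of the upper boundary, and identifies the singularity at zero wealth. Their proof, the only one we know, treats the two sides of the critical time by different methods. On one side it uses penalization and the higher order boundary Harnack inequality of \citet{Kukuljan2022}. On the other, a hodograph transformation leads to a quasilinear equation with a nonlinear oblique boundary condition and unbounded initial data, which is solved by truncation, barriers and energy estimates. The two solutions are then matched to all orders.

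This paper proves the same theorem, under the same assumptions, from a single construction. The two constraints act on two different functions. The inverse consumption policy must be nonnegative, and the shadow price of income must not exceed its purchase price. These functions solve linear equations with the same operator and are linked by a first order identity. Our main observation is that truncating either one at its constraint keeps the inverse consumption policy convex, and changes the other function by an explicit term that is of the same size and vanishes outside the truncated region. We therefore run the linear equation for a short time, truncate twice, and repeat. In the limit both functions solve heat equations with locally bounded sources, so both are continuously differentiable in space.

This smooth fit decouples the problem. The linking identity takes the value zero on one contact set and the purchase price on the other, so the sets are disjoint, and near each free boundary only one obstacle is present. A local lemma, proved here from the maximum principle and linear estimates, then applies to both boundaries. The lemma does not see the critical time, so nothing has to be matched there. Two elementary comparison lemmas give the behavior of the boundaries at their endpoints. The proof needs no hodograph transformation, quasilinear theory, boundary Harnack inequality or penalized equation, and it quotes no result on free boundaries.

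\paragraph{Related literature.}
The model extends that of \citet{Merton1971}. The link between a borrowing constraint and optimal stopping is due to \citet{HePages1993} and \citet{ElKarouiJeanblanc1998}; for the corresponding link in singular control see \citet{KaratzasShreve1984}. From \citet{HaJeon2026} we take the dual variables and the identities between them, the stationary barrier, the reconstruction formulas, the reflected strategy, and the idea that a Gaussian tail controls the blow-up. Whatever we need about these objects is proved below.

Alternating a semigroup with a truncation is the familiar Bermudan approximation of an optimal stopping problem. Schemes that alternate diffusion with a cut are also used by \citet{Carinci2016} and \citet{DeMasi2017} for free boundary problems arising from particle systems. What we add is the pair of cuts in Lemma~\ref{lem:cuts} and the resulting decoupling. The local regularity argument is assembled from known ideas. Comparison with a paraboloid goes back to \citet{Caffarelli1977}, and its use to obtain a cone of monotone directions is standard; see \citet{CPS2004} for the parabolic case. Flattening the boundary and iterating Schauder estimates is the method of \citet{Schaeffer1976}, and smoothness of one-dimensional parabolic free boundaries was studied by \citet{Friedman1975}. \citet{HaJeonOk2026} compare time and space derivatives locally in a related retirement problem. Probabilistic proofs of Lipschitz and $C^1$ regularity of stopping boundaries are given by \citet{DeAngelisStabile2019} and \citet{DeAngelisLamberton2024}.

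\paragraph{Organization.}
The model and the theorem are stated in Section~\ref{sec:model}. In Section~\ref{sec:construction} we build the dual solution, locate its free boundaries, prove them smooth and return to the primal variables. Section~\ref{sec:verification} identifies the result with the value function and finishes the proof. Section~\ref{sec:conclusion} comments on the scope of the method.

\section{Model and main result}\label{sec:model}

\subsection{Market, income and controls}
Let $B$ be a Brownian motion with its augmented filtration. The parameters are the interest rate $r>0$, the stock volatility $\sigma>0$, the market price of risk $\theta$, the retirement date $T>0$ and the price $p>0$ of a unit of income flow. Fix an initial time $t\in[0,T)$, wealth $x\ge0$ and income $\xi>0$. The investor chooses progressively measurable consumption $c\ge0$ and stock holding $\pi$, with $\int_t^T(c_s+\pi_s^2)\dd s<\infty$ almost surely, and an adapted, right-continuous, nondecreasing income rate $\Xi$ with $\Xi_{t-}=\xi$. Her wealth satisfies
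\begin{equation}\label{eq:wealth}
 \mathrm dX_s=(rX_s+\sigma\theta\pi_s-c_s+\Xi_s)\dd s+\sigma\pi_s\dd B_s-p\dd\Xi_s,\qquad X_{t-}=x .
\end{equation}
We call $(c,\pi,\Xi)$ admissible when $X\ge0$ on $[t,T]$.

\subsection{Preferences and the retirement payoff}
Given $\beta>0$ and $\gamma\in(0,\infty)\setminus\{1\}$, let
\[
 u(c)=\frac{c^{1-\gamma}}{1-\gamma},\qquad
 K=r+\frac{\beta-r}{\gamma}+\frac{\gamma-1}{2\gamma^2}\theta^2 .
\]

\begin{assumption}\label{ass:standing}
The parameters satisfy $\theta\ne0$ and $K>0$.
\end{assumption}

This assumption is in force throughout. At retirement the investor receives the Merton value $R=K^{-\gamma}u$ of her wealth. The value function is the supremum over admissible strategies
\begin{equation}\label{eq:value}
 V(t,x,\xi)=\sup\,\E\Bigl[\int_t^T\ee^{-\beta(s-t)}u(c_s)\dd s+\ee^{-\beta(T-t)}R(X_T)\Bigr].
\end{equation}

\subsection{Main result}
Write $\tau=T-t$ and $z=x/\xi$. By scaling, $V(t,x,\xi)=\xi^{1-\gamma}v(\tau,z)$ for some function $v$, whose dynamic programming equation is
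\begin{equation}\label{eq:HJB}
 \max\Bigl\{-v_\tau-\frac{\theta^2}{2}\frac{v_z^2}{v_{zz}}+(rz+1)v_z-\beta v+\frac{\gamma}{1-\gamma}v_z^{(\gamma-1)/\gamma},\ (1-\gamma)v-(z+p)v_z\Bigr\}=0 .
\end{equation}
Set
\[
 a=\frac{\theta^2}{2\gamma^2},\qquad b_0=r-K-a=\frac{r-\beta}{\gamma}-a\gamma,\qquad \varphi(\tau)=\frac{1-\ee^{-r\tau}}r .
\]
For $rp<1$ the critical time $\tau_p$ is defined by $\varphi(\tau_p)=p$. With $m_-$ the negative root of $am^2+b_0m-r=0$, let
\begin{equation}\label{eq:Linfty}
 L^0_\infty=\frac Kr\,\frac{m_-}{m_--1}=1+\frac{am_-}r\in(0,1).
\end{equation}
This number is the free boundary of the stationary problem without income adjustment, whose solution is \eqref{eq:stationary} below.

\begin{theorem}[{\citealp[Theorem 2.4]{HaJeon2026}}]\label{thm:main}
Suppose that Assumption~\ref{ass:standing} holds and $rp<1$. Then there exist $L\in C^\infty((0,\infty))$, $H,\bar z\in C^\infty((\tau_p,\infty))$ and $d\in C((0,\infty))\cap C^\infty((\tau_p,\infty))$, all independent of $T$, for which the following statements are true.
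\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
\item We have $0<L<1$ and $\lim_{\tau\downarrow0}L(\tau)/(K\tau)=1$. The restriction of $L$ to $(0,\tau_p]$ is nondecreasing and bounded above by $\min\{K\varphi,L^0_\infty\}$.
\item On $(\tau_p,\infty)$ we have $L<H<\infty$ and $0<\bar z<\infty$. Both $H$ and $\bar z$ tend to infinity as $\tau\downarrow\tau_p$, and for some $C>0$
\begin{equation}\label{eq:blowup}
 \log H(\tau)\le|b_0|\tau+2\sqrt{a\tau\log\frac C{\tau-\tau_p}},\qquad \bar z(\tau)\le CH(\tau),\qquad \tau_p<\tau\le\tau_p+1 .
\end{equation}
\item We have $v\in C^{1,2}((0,T]\times(0,\infty))\cap C((0,T]\times[0,\infty))$. For $z>0$, $v_z>0$, $v_{zz}<0$ and \eqref{eq:HJB} holds pointwise. The purchase region is empty for $\tau\le\tau_p$. For $\tau>\tau_p$ it equals $[\bar z(\tau),\infty)$, and there $v=d(\tau)^\gamma(z+p)^{1-\gamma}/(1-\gamma)$.
\item With $L=L(\tau)$ we have $v_z(\tau,0+)=L^{-\gamma}$ and, locally uniformly in $\tau>0$,
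\begin{equation}\label{eq:curvature}
 v_{zz}(\tau,z)=-\gamma L^{-\gamma}\sqrt{\frac a{2(1-L)}}\;z^{-1/2}+O(1)\qquad(z\downarrow0).
\end{equation}
Thus $C^2$ regularity fails at $z=0$.
\end{enumerate}
\end{theorem}

The purchase region consists of the ratios $z$ from which the optimal strategy, constructed in Section~\ref{sec:verification}, buys income at once. We show that it is also the set where $V_\xi=pV_x$. If $rp\ge1$, the proof applies with $\tau_p=\infty$ and $H\equiv\infty$ and gives (i), (iii) and (iv).

\section{Construction of the free boundaries}\label{sec:construction}

\subsection{Dual reduction and linear estimates}
The dual variable is the consumption--income ratio $\lambda=v_z^{-1/\gamma}$. The unknowns are the inverse consumption policy $z=\X(\tau,\lambda)$ and the shadow price $Q(\tau,\lambda)=V_\xi/V_x$. We use $\lambda$ and $\zeta=\log\lambda$ interchangeably and put
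\[
 D=\lambda\partial_\lambda=\partial_\zeta,\qquad \PP=\partial_\tau-aD^2-b_0D+r,
\]
so that $\PP\lambda=K\lambda$ and $\PP\varphi=1$. Formally, the constraints are $\X\ge0$ and $Q\le p$, the equations $\PP\X=\lambda-1$ and $\PP Q=1$ hold where neither constraint binds, and
\begin{equation}\label{eq:link}
 W:=D\X-\X=Q-\frac1\gamma DQ
\end{equation}
everywhere. This description serves only as motivation. We construct such a pair directly and identify it with the control problem afterwards.

We use the following standard facts about linear equations; see \citet[Chapters II, IV, VI and VII]{Lieberman1996} and \citet[Chapters III and IV]{LSU1968}. Differential inequalities are meant in the sense of distributions. We write $\mathcal W$ for the functions $w$ with $w,w_\tau,w_\zeta,w_{\zeta\zeta}\in L^q_{\rm loc}$ for every $q<\infty$, and $C^s_{\rm par}$ for the local H\"older class of order $s$ in space and $s/2$ in time. By Sobolev embedding, $w\in\mathcal W$ implies $w,w_\zeta\in C^s_{\rm par}$ for every $s\in(0,1)$.
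\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*,itemsep=2pt]
\item Let $w$ be continuous and bounded above on a closed rectangle or on a half strip $[\tau_1,\tau_2]\times[\zeta_1,\infty)$. If $w\le0$ on the parabolic boundary and $\PP w\le0$ in $\{w>0\}$, then $w\le0$. For classical solutions we also use the strong maximum principle and Hopf's lemma on a side of a rectangle.
\item If $w$ is continuous and $\PP w$ is locally bounded, then $w\in\mathcal W$, and $w$ is smooth on any open set where $\PP w$ is smooth.
\item If $w\in\mathcal W$ on a rectangle $\Cr$ and $\PP w\le0$ in $\{w>0\}$, then $\sup_{\Cr'}w\le C\|w\|_{L^2(\Cr)}$ for $\Cr'\Subset\Cr$, with $C$ independent of $w$.
\item Let $I$ be an open interval, and let $\Psi$ be continuous on $I\times[0,y_0)$ with $\Psi(\cdot,0)=0$. Suppose that for $y>0$ it belongs to $\mathcal W$ and solves $\Psi_\tau=a\Psi_{yy}+k(\tau)\Psi_y-r\Psi$. If $k$ is bounded, then $\Psi\in\mathcal W$ up to $y=0$. If moreover $k\in C^{s/2}_{\rm loc}(I)$ for a noninteger $s>0$, then $\Psi\in C^{s+2}_{\rm par}$ up to $y=0$.
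\end{enumerate}

\subsection{The splitting scheme}

\subsubsection{Profiles and the two cuts}
A \emph{profile} is a convex nondecreasing function $\X$ of $\lambda\in(0,\infty)$ such that $W=D\X-\X$ is nonnegative and bounded and $d=\lim_{\lambda\to\infty}\X/\lambda$ is positive. At kinks we take right derivatives. By convexity $W$ is nondecreasing. To a profile we attach the number $\omega=\sup W$ and the shadow price
\begin{equation}\label{eq:Q}
 Q(\lambda)=\gamma\int_1^\infty W(\lambda s)\,s^{-\gamma-1}\dd s ,
\end{equation}
which is the only bounded locally Lipschitz solution of \eqref{eq:link}. Since $Q(\lambda)$ is an average of $W$ over $[\lambda,\infty)$ and $(\X/\lambda)_\lambda=W/\lambda^2$,
\begin{equation}\label{eq:profile}
 0\le W\le Q\le\omega,\qquad 0\le DQ\le\gamma\omega,\qquad d\lambda-\omega\le\X\le d\lambda,\qquad 0\le\X_\lambda\le d .
\end{equation}
Moreover $Q(\infty)=\omega$ and $Q(0+)=W(0+)=-\X(0+)$.

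The next lemma restores both constraints when they are violated by at most $\delta$. Hats mark the quantities attached to $\widehat\X$.

\begin{lemma}\label{lem:cuts}
Let $\X$ be a profile with $\X\ge-\delta$ and $\omega\le p+\delta$. There is a profile $\widehat\X\ge0$ with $\widehat\omega=\min\{\omega,p\}$ such that
\begin{equation}\label{eq:cuts}
\begin{gathered}
 \widehat\X=\X+f_-+g_+,\qquad \widehat Q=Q+g_--f_+,\\
 0\le f_\pm\le\delta,\qquad |g_-|\le\kappa\delta,\qquad |g_+|\le\kappa\delta\,\widehat d\,\lambda,
\end{gathered}
\end{equation}
where $\kappa$ depends only on $\gamma$ and $p$. The functions $f_-,g_-$ vanish where $\X\ge0$, and $f_+,g_+$ vanish where $\widehat Q<p$. If $\omega\le p$, then $\widehat\X=\max\{\X,0\}$.
\end{lemma}

\begin{proof}
\emph{Lower cut.} The function $\X_1=\max\{\X,0\}$ is a profile with the same $d$ and $\omega$, because $W_1=W\ind_{\{\X>0\}}$ almost everywhere. Let $f_-=\X_1-\X$. Inserting $W_1-W=Df_--f_-$ in \eqref{eq:Q} and integrating by parts gives
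\[
 g_-:=Q_1-Q=-\gamma f_-+\gamma(\gamma-1)\int_1^\infty f_-(\lambda s)\,s^{-\gamma-1}\dd s .
\]
Hence $|g_-|\le(\gamma+|\gamma-1|)\delta$. As $f_-$ is nonincreasing, $g_-$ vanishes wherever $f_-$ does. If $\omega\le p$, take $\widehat\X=\X_1$ and $f_+=g_+=0$.

\emph{Upper cut.} Otherwise $Q_1$ rises continuously from $0$ to $\omega>p$. Let $\lambda_+$ be the first point where $Q_1=p$. Define $\widehat\X=\X_1$ on $(0,\lambda_+]$ and
\[
 \widehat\X=\widehat d\,\lambda-p\quad\text{on }[\lambda_+,\infty),\qquad\text{where}\quad \widehat d=\frac{\X_1(\lambda_+)+p}{\lambda_+}\ge\frac p{\lambda_+}.
\]
Since $W_1(\lambda_+)\le Q_1(\lambda_+)=p$, the new slope $\widehat d$ is at least $\X_1'(\lambda_+)$. Thus $\widehat\X$ is convex, and it is a nonnegative profile with $\widehat W=W_1$ below $\lambda_+$ and $\widehat W=p$ above. The bounded function $\min\{Q_1,p\}$ solves \eqref{eq:link} for $\widehat W$, so it equals $\widehat Q$. Let $f_+=Q_1-\widehat Q$ and $g_+=\widehat\X-\X_1$. Both vanish on $(0,\lambda_+]$, and \eqref{eq:link} gives $Dg_+-g_+=Df_+/\gamma-f_+$. Therefore
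\[
 g_+=\frac{f_+}\gamma+\frac{1-\gamma}\gamma\,\lambda\int_{\lambda_+}^\lambda\frac{f_+(\eta)}{\eta^2}\dd\eta,\qquad
 |g_+|\le\frac{1+|1-\gamma|}\gamma\,\frac{\delta\lambda}{\lambda_+}\qquad(\lambda\ge\lambda_+),
\]
and $1/\lambda_+\le\widehat d/p$ completes the proof.
\end{proof}

\subsubsection{Convergence and separation of the contact sets}

\begin{proposition}\label{prop:existence}
There are continuous functions $\X,Q$ on $[0,\infty)\times(0,\infty)$, with $\X(0,\lambda)=\lambda/K$, that have the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item Each $\X(\tau,\cdot)$ is a nonnegative profile with shadow price $Q(\tau,\cdot)$ and $\omega(\tau)\le\min\{\varphi(\tau),p\}$, and $d(\tau)$ is continuous. On $[0,\tau_p]$, $d=1/K$ and $\X$ is nonincreasing in $\tau$.
\item For $\tau>0$, both functions belong to $\mathcal W$, and
\begin{equation}\label{eq:ineq}
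 \PP\X\ge\lambda-1\quad\text{in }\{Q<p\},\qquad \PP Q\le1\quad\text{in }\{\X>0\}.
\end{equation}
Both are equalities in $\Nr=\{\tau>0,\ \X>0,\ Q<p\}$.
\item $W=0$ on $\{\X=0\}$ and $W=p$ on $\{Q=p\}$. In particular these two sets are disjoint.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The scheme.} The semigroup of $\PP$ is $S_hf(\lambda)=\ee^{-rh}\E f(\lambda\ee^{b_0h+\sqrt{2a}B_h})$. Solving $\PP\X=\lambda-1$ for a time $h$ is the map
\[
 \X\longmapsto S_h\X+\frac{1-\ee^{-Kh}}K\,\lambda-\varphi(h).
\]
The operator $S_h$ is an average of dilations, up to a positive factor. So this map preserves profiles, and it sends $W$, $Q$ and $d$ to $S_hW+\varphi(h)$, $S_hQ+\varphi(h)$ and $\ee^{-Kh}d+(1-\ee^{-Kh})/K$. If initially $\X\ge0$ and $\omega\le p$, then afterwards $\X\ge-h$ and $\omega\le p+h$.

Fix $0<\delta<1/(2\kappa)$. Define $\X^\delta$ by starting from $\lambda/K$, solving $\PP\X=\lambda-1$ between consecutive multiples of $\delta$, and applying Lemma~\ref{lem:cuts} at the times $\delta,2\delta,\dots$. Then $\X^\delta\ge-\delta$, and $\omega^\delta(\tau)\le\min\{\varphi(\tau),p+\delta\}$ because $\varphi(\tau+h)=\ee^{-rh}\varphi(\tau)+\varphi(h)$.

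\emph{Compactness.} We work on a bounded time interval, with constants independent of $\delta$. Dividing the first identity in \eqref{eq:cuts} by $\lambda\to\infty$ gives $|\widehat d-d|\le\kappa\delta\widehat d$. There are $O(1/\delta)$ cuts, so $1/C\le d^\delta\le C$. Each jump of $\X^\delta$ or $Q^\delta$ is therefore at most $C\delta(1+\lambda)$ in absolute value. By the Lipschitz bounds in \eqref{eq:profile}, $S_h$ moves $\X^\delta(\tau,\cdot)$ and $Q^\delta(\tau,\cdot)$ by at most $C\sqrt h\,(1+\lambda)$. Duhamel's formula now yields
\[
 |\X^\delta(\tau+h,\lambda)-\X^\delta(\tau,\lambda)|+|Q^\delta(\tau+h,\lambda)-Q^\delta(\tau,\lambda)|\le C(\sqrt h+\delta)(1+\lambda).
\]
By the Arzel\`a--Ascoli argument, $(\X^\delta,Q^\delta)$ converges locally uniformly on $[0,\infty)\times(0,\infty)$, along a sequence $\delta\downarrow0$, to a continuous pair $(\X,Q)$.

\emph{Proof of \textup{(a)}.} Derivatives of convergent convex functions converge almost everywhere. Hence the bounds on $W$ and formula \eqref{eq:Q} pass to the limit at each $\tau$. The inequality $|\X/\lambda-d|\le\omega/\lambda$, used before and after the limit, shows that $d^\delta\to d>0$ and that $d$ is continuous. Up to time $\tau_p$ there is no upper cut, so $d^\delta=1/K$ and every step is the same order preserving map. The first step lowers $\lambda/K$, and by induction every later step lowers its argument too.

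\emph{Proof of \textup{(b)}.} Tested against a smooth compactly supported function $\chi$, the distributions $\PP\X^\delta-\lambda+1$ and $\PP Q^\delta-1$ give
\[
 \sum_k\int(f_-^k+g_+^k)\,\chi(k\delta,\zeta)\dd\zeta\qquad\text{and}\qquad\sum_k\int(g_-^k-f_+^k)\,\chi(k\delta,\zeta)\dd\zeta,
\]
where $k$ numbers the cuts. Both are bounded in absolute value by Riemann sums of $C\iint(1+\lambda)|\chi|$. So $\PP\X$ and $\PP Q$ are locally bounded, and (P2) applies. For small $\delta$, the terms $f_+^k,g_+^k$ vanish on any given compact subset of $\{Q<p\}$, and $f_-^k,g_-^k$ vanish on any given compact subset of $\{\X>0\}$. Since $f^k_\pm\ge0$, this proves \eqref{eq:ineq} and the equalities in $\Nr$.

\emph{Proof of \textup{(c)}.} Both sets lie in $\{\tau>0\}$, where $\X$ and $Q$ are $C^1$ in $\lambda$ by (b). Thus $D\X=0$ where $\X$ takes its minimum value $0$, and $DQ=0$ where $Q$ takes its maximum value $p$. Now apply \eqref{eq:link}.
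\end{proof}

By monotonicity in $\lambda$ there are $0\le L(\tau)<\infty$ and $H(\tau)\le\infty$ such that
\[
 \{\X=0\}=\{\lambda\le L(\tau)\},\qquad\{Q=p\}=\{\lambda\ge H(\tau)\}.
\]
Integrating $(\X/\lambda)_\lambda=p/\lambda^2$ on the second set and using (c), we find
\begin{equation}\label{eq:affine}
 \X=d\lambda-p\quad(\lambda\ge H),\qquad H\ge p/d,\qquad L<H .
\end{equation}

\subsection{Bounds on the free boundaries}

\subsubsection{Two comparison lemmas}
Put $A=1+2a+2|b_0|$.

\begin{lemma}\label{lem:nondeg}
Let $0<\rho\le1$ and $c>0$. Let $w$ be continuous on $\Cr=[\tau_0-\rho^2,\tau_0]\times[\zeta_0-\rho,\zeta_0+\rho]$, with $\PP w\le-c$ in $\{w>0\}$. If $w\le c\rho^2/A$ on $\Cr$, then $w(\tau_0,\zeta_0)\le0$.
\end{lemma}

\begin{proof}
The function $\psi=(c/A)\bigl((\zeta-\zeta_0)^2+\tau_0-\tau\bigr)$ is nonnegative, satisfies $\PP\psi\ge-c$, and is at least $c\rho^2/A$ on the parabolic boundary. By (P1), $w\le\psi$.
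\end{proof}

\begin{lemma}\label{lem:tail}
Let $M>0$ and let $w\le M$ be continuous on $[0,\tau_0]\times[\zeta_0,\infty)$, with $w(0,\cdot)\le0$ and $\PP w\le0$ in $\{w>0\}$. Then
\[
 w(\tau_0,\zeta_0+y)\le M\exp\Bigl(-\frac{(y-|b_0|\tau_0)^2}{4a\tau_0}\Bigr)\qquad(y\ge|b_0|\tau_0).
\]
\end{lemma}

\begin{proof}
For $k\ge0$ the function $\psi=M\exp\bigl(-k(\zeta-\zeta_0)+(ak^2+|b_0|k)\tau\bigr)$ satisfies $\PP\psi\ge0$, so $w\le\psi$ by (P1). Take $k=(y-|b_0|\tau_0)/(2a\tau_0)$.
\end{proof}

\subsubsection{The zero-wealth boundary}

\begin{proposition}\label{prop:L}
The function $L$ has the properties in Theorem~\ref{thm:main}\textup{(i)}.
\end{proposition}

\begin{proof}
\emph{The bound $L>0$.} On $[0,\tau_0]$ we have $d\le C$, hence $\X\le C\lambda$ and $H\ge p/C$. For small $\lambda$ it follows that $\PP\X=\lambda-1\le-1/2$ in $\{\X>0\}$. Lemma~\ref{lem:nondeg} with $\rho=\min\{1,\sqrt{\tau_0}\}$ gives $\X(\tau_0,\lambda)=0$ for all sufficiently small $\lambda$.

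\emph{The bound $L<1$.} Suppose that $\lambda_0=L(\tau_0)\ge1$. A small rectangle $[\tau_0-\epsilon,\tau_0+\epsilon]\times[\lambda_0,\lambda_0+\epsilon]$ lies in $\{Q<p\}$. By \eqref{eq:ineq}, $\X$ dominates on this rectangle the solution $w$ of $\PP w=\lambda-1$ with zero initial and lateral data. The source is positive inside, so $w_\lambda(\tau_0,\lambda_0)>0$ by Hopf's lemma. This contradicts $\X=\X_\lambda=0$ at $(\tau_0,\lambda_0)$.

\emph{The interval $(0,\tau_p]$.} Here $L$ is nondecreasing because $\X$ is nonincreasing in $\tau$. By \eqref{eq:profile}, $\lambda/K-\varphi\le\X\le\lambda/K$, which gives $L\le K\varphi$. Next consider
\begin{equation}\label{eq:stationary}
 \X_\infty(\lambda)=\frac\lambda K-\frac1r-\frac{L^0_\infty}{Km_-}\Bigl(\frac\lambda{L^0_\infty}\Bigr)^{m_-},\qquad\lambda\ge L^0_\infty .
\end{equation}
It solves $\PP\X_\infty=\lambda-1$, is strictly convex, and vanishes with its derivative at $L^0_\infty$. Its extension by zero thus solves the stationary obstacle problem $\min\{\X_\infty,\PP\X_\infty-\lambda+1\}=0$. As $\X_\infty-\lambda/K$ is decreasing, $\X_\infty\le\lambda/K$. For $\tau<\tau_p$ we have $Q\le\varphi<p$, so \eqref{eq:ineq} and (P1) give $\X\ge\X_\infty$ on $[0,\tau_p]\times[L^0_\infty,\infty)$. Hence $L\le L^0_\infty$.

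\emph{The limit at retirement.} Let $\tau_0<\tau_p$. The function $w=\X-\lambda/K+\varphi$ vanishes at $\tau=0$. For $\tau\le\tau_0$ and $\lambda>L(\tau_0)$ it is at most $\varphi(\tau_0)$ and solves $\PP w=0$. For fixed $y>0$ and small $\tau_0$, Lemma~\ref{lem:tail} and $\X\ge0$ give
\[
 \varphi(\tau_0)-\frac{\ee^yL(\tau_0)}K\le\varphi(\tau_0)\exp\Bigl(-\frac{(y-|b_0|\tau_0)^2}{4a\tau_0}\Bigr).
\]
So $\liminf_{\tau\downarrow0}L/(K\varphi)\ge\ee^{-y}$ for every $y>0$. Since $L\le K\varphi$ and $\varphi(\tau)/\tau\to1$, the claim follows.
\end{proof}

\subsubsection{The purchase boundary}

\begin{proposition}\label{prop:H}
We have $H=\infty$ on $(0,\tau_p]$ and $H<\infty$ on $(\tau_p,\infty)$. Moreover $H(\tau)\to\infty$ as $\tau\downarrow\tau_p$, and the first bound in \eqref{eq:blowup} holds.
\end{proposition}

\begin{proof}
Let $w=\min\{\varphi,p\}-Q$, so that $0\le w\le p$ and $w(0,\cdot)=0$. For $\tau<\tau_p$ we know that $Q<p$. Consequently $\PP w=0$ in $(0,\tau_p)\times(L(\tau_p),\infty)$. Since $L(\tau_p)<H(\tau_p)$ and $w$ is continuous, $w$ does not vanish identically there. The strong maximum principle gives $w(\tau_p,\lambda)>0$ for all $\lambda>L(\tau_p)$, that is, $H(\tau_p)=\infty$. Continuity of $Q$ then forces $H(\tau)\to\infty$ as $\tau\downarrow\tau_p$.

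For $\zeta\ge0$ we have $\X>0$, because $L<1$. Where in addition $w>0$, we are in $\Nr$, so $\PP w=-(1-rp)\ind_{\{\tau>\tau_p\}}$. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:Qtail}
 w(\tau,\zeta)\le p\exp\Bigl(-\frac{(\zeta-|b_0|\tau)^2}{4a\tau}\Bigr)\qquad(\zeta\ge|b_0|\tau).
\end{equation}
Given $\tau>\tau_p$, put
\[
 \rho=\min\{1,\sqrt{\tau-\tau_p}\},\qquad C_0=\max\Bigl\{1,\frac{Ap}{1-rp}\Bigr\},\qquad
 \zeta_0=|b_0|\tau+\rho+2\sqrt{a\tau\log(C_0/\rho^2)} .
\]
By \eqref{eq:Qtail}, $w\le(1-rp)\rho^2/A$ on $[\tau-\rho^2,\tau]\times[\zeta_0-\rho,\zeta_0+\rho]$. Lemma~\ref{lem:nondeg} gives $w(\tau,\zeta_0)=0$, so $\log H(\tau)\le\zeta_0$. Finally, $\rho\sqrt{\log(C_0/\rho^2)}$ is bounded and $\tau\ge\tau_p>0$. Expanding the square therefore gives
\[
 \Bigl(\rho+2\sqrt{a\tau\log(C_0/\rho^2)}\Bigr)^2\le4a\tau\log(C/\rho^2)
\]
for a larger constant $C$, which is the required bound.
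\end{proof}

\subsection{Smoothness of the free boundaries}
The following lemma is local, holds for any real value of $b_0$, and assumes no monotonicity in time.

\begin{lemma}\label{lem:smooth}
On an open rectangle around $(\tau_0,\zeta_0)$, let $g=g(\zeta)$ be smooth, positive and nonincreasing, and let $U\in\mathcal W$ satisfy, for some $\epsilon>0$,
\[
 U\ge0,\qquad U_\zeta\ge\epsilon U,\qquad \PP U\ge-g,\qquad \PP U=-g\ \text{ in }\{U>0\}.
\]
Suppose that $U(\tau_0,\zeta)>0$ exactly when $\zeta>\zeta_0$. Then, near $(\tau_0,\zeta_0)$, we have $\{U>0\}=\{\zeta>\ell(\tau)\}$ with $\ell\in C^\infty$, the restriction of $U$ to $\{\zeta\ge\ell(\tau)\}$ is smooth, and $aU_{\zeta\zeta}(\tau,\ell(\tau)+)=g(\ell(\tau))$.
\end{lemma}

\begin{proof}
We shrink the rectangle finitely many times without further mention.

\emph{Lipschitz continuity.} For small $h$ of either sign let $w_h=\bigl(U(\tau,\zeta)-U(\tau+h,\zeta)\bigr)/|h|$. Where $w_h>0$ we have $U>0$, and hence $\PP w_h\le0$. The functions $w_h$ are bounded in $L^2$ because $U_\tau\in L^2$, so (P3) gives $w_h\le M_0$ uniformly in $h$. The function $\Phi=U_\zeta-\epsilon U$ is continuous and nonnegative, and in $\{U>0\}$ it satisfies $\PP\Phi=\epsilon g-g'\ge c>0$. For $M>0$ the function $w=w_h-M\Phi$ therefore satisfies
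\[
 w\le M_0,\qquad \PP w\le-Mc\quad\text{in }\{w>0\}.
\]
Fix a small $\rho$ and take $M\ge AM_0/(c\rho^2)$. By Lemma~\ref{lem:nondeg}, $w\le0$ on a smaller rectangle that does not depend on $h$. Letting $h\to0$ from both sides, we obtain
\begin{equation}\label{eq:cone}
 |U_\tau|\le MU_\zeta
\end{equation}
almost everywhere, and everywhere in $\{U>0\}$, where $U$ is smooth. So $U$ is nondecreasing in the directions $(\pm1,M)$, and locally $\{U>0\}=\{\zeta>\ell(\tau)\}$ with $\ell$ Lipschitz. The continuous functions $U$ and $U_\zeta$ vanish on the graph of $\ell$. As the graph is approached from $\{U>0\}$, \eqref{eq:cone} gives $U_\tau\to0$, and the equation gives $aU_{\zeta\zeta}\to g(\ell)$, both locally uniformly.

\emph{The velocity of the boundary.} Let $\Psi(\tau,y)=U_\tau(\tau,\ell(\tau)+y)$ for $y>0$. It extends continuously by zero to $y=0$ and solves
\[
 \Psi_\tau=a\Psi_{yy}+(b_0+\ell')\Psi_y-r\Psi
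\]
almost everywhere. By (P4), $\Psi_y\in C^{1/2}_{\rm par}$ up to $y=0$. For $y>0$, the Lipschitz function $\tau\mapsto U_\zeta(\tau,\ell(\tau)+y)$ has derivative $\Psi_y+\ell'U_{\zeta\zeta}$, and it tends to zero as $y\downarrow0$. Integrating over a time interval and letting $y\downarrow0$, we get
\begin{equation}\label{eq:stefan}
 \ell'(\tau)=-\frac{a\,\Psi_y(\tau,0)}{g(\ell(\tau))}.
\end{equation}

\emph{Iteration.} By \eqref{eq:stefan}, $\ell'\in C^{s/2}_{\rm loc}$ with $s=1/2$. Whenever this holds for a noninteger $s$, (P4) gives $\Psi\in C^{s+2}_{\rm par}$ up to $y=0$. Then $\Psi_y(\cdot,0)\in C^{(s+1)/2}_{\rm loc}$, and \eqref{eq:stefan} gives $\ell'\in C^{(s+1)/2}_{\rm loc}$ on the same open interval. By induction $\ell$ and $\Psi$ are smooth. Finally $\widetilde U(\tau,y)=U(\tau,\ell(\tau)+y)$ solves the ordinary differential equation $a\widetilde U_{yy}+b_0\widetilde U_y-r\widetilde U=\Psi+g(\ell+y)$ with zero Cauchy data at $y=0$, so it is smooth for $y\ge0$.
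\end{proof}

\begin{corollary}\label{cor:smooth}
We have $L\in C^\infty((0,\infty))$ and $H\in C^\infty((\tau_p,\infty))$. The restrictions of $\X$ and $Q$ to $\overline\Nr=\{\tau>0,\ L\le\lambda\le H\}$ are smooth, and $aD^2\X(\tau,L+)=1-L$.
\end{corollary}

\begin{proof}
A point $(\tau_0,L(\tau_0))$ has a neighborhood in which $Q<p$ and $\lambda<1$. There Lemma~\ref{lem:smooth} applies to $U=\X$ with $g=1-\ee^\zeta$ and $\epsilon=1$, by \eqref{eq:ineq} and $W\ge0$.

A point $(\tau_0,H(\tau_0))$ with $\tau_0>\tau_p$ has a neighborhood in which $\X>0$. Here we replace $\zeta$ by $-\zeta$, which changes the sign of $b_0$, and take $U=p-Q$ and $g=1-rp$. In view of \eqref{eq:ineq}, we only need $DQ\ge\epsilon(p-Q)$. For $\lambda\ge H$ both sides vanish. For $\lambda<H$, the average \eqref{eq:Q} gives weight $(\lambda/H)^\gamma$ to $[H,\infty)$, where $W=p$. Since $W$ is nondecreasing,
\[
 DQ=\gamma(Q-W)\ge\gamma(\lambda/H)^\gamma(p-W)\ge\gamma(\lambda/H)^\gamma(p-Q).
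\]
The proof of Proposition~\ref{prop:H} shows that $H$ is bounded near $\tau_0$, so the lemma applies again.

Thus $\X$ is smooth up to $L$ and $Q$ is smooth up to $H$, and by \eqref{eq:link} $W$ is smooth up to both. Integrating \eqref{eq:link} in $\lambda$ from a line inside $\Nr$ shows the same for $\X$ and $Q$.
\end{proof}

\subsection{Reconstruction and regularity}
For $\tau>\tau_p$ put
\begin{equation}\label{eq:zbar}
 \bar z(\tau)=\X(\tau,H(\tau))=d(\tau)H(\tau)-p,
\end{equation}
and put $\bar z=\infty$ for $\tau\le\tau_p$. Since $D\X=\X+W>0$ for $\lambda>L$, the equation $\X(\tau,\lambda)=z$ has a unique solution $\lambda(\tau,z)\ge L(\tau)$ whenever $\tau,z\ge0$ and $(\tau,z)\ne(0,0)$. This solution is continuous because $\X$ and $L$ are, and $\lambda(0,z)=Kz$. Our candidate for $v$ is the continuous function
\begin{equation}\label{eq:candidate}
 \widetilde v(\tau,z)=\frac{\lambda^{-\gamma}\bigl(z+Q(\tau,\lambda)\bigr)}{1-\gamma},\qquad\lambda=\lambda(\tau,z).
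\end{equation}
It satisfies $\widetilde v(0,z)=R(z)$ for $z>0$.

\begin{proposition}\label{prop:primal}
For $\tau,z>0$ the function $\widetilde v$ is of class $C^{1,2}$, solves \eqref{eq:HJB}, and satisfies
\begin{equation}\label{eq:derivs}
 \widetilde v_z=\lambda^{-\gamma},\qquad \widetilde v_{zz}=-\frac{\gamma\lambda^{-\gamma}}{D\X},\qquad (1-\gamma)\widetilde v-z\widetilde v_z=Q\,\widetilde v_z .
\end{equation}
\end{proposition}

\begin{proof}
Let $F=(Q+\gamma\X)/(1-\gamma)$. By \eqref{eq:link}, $DF=\gamma(F+\X)$ and $F-DF=Q$. In particular $D^2F$ is continuous. The residual $\mathcal R=\PP F-1-\gamma\lambda/(1-\gamma)$ vanishes in $\Nr$, and on $\{\lambda>L\}$ it satisfies
\[
 \mathcal R-D\mathcal R=\PP Q-1=-(1-rp)\ind_{\{\lambda>H\}}
\]
in the sense of distributions. Integration in $\lambda$ gives $\mathcal R=(1-rp)(\lambda/H-1)^+$ on $\{\lambda>L\}$. The function $1/H$ is continuous on $(0,\infty)$, also at $\tau_p$. Hence $F_\tau$ is continuous on $\{\lambda>L\}$.

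Since $D[\lambda^{-\gamma}(F+z)]=\gamma\lambda^{-\gamma}(\X-z)$, the function $\lambda\mapsto\lambda^{-\gamma}(F+z)$ has the unique minimizer $\lambda(\tau,z)>L$ when $z>0$, and its minimum is $\widetilde v$. The envelope theorem gives $\widetilde v_z=\lambda^{-\gamma}$ and $\widetilde v_\tau=\lambda^{-\gamma}F_\tau$. This proves \eqref{eq:derivs} and the regularity. The first entry of \eqref{eq:HJB} becomes
\[
 \lambda^{-\gamma}\Bigl(-F_\tau+a\gamma D\X+(r-\beta)\X-\beta F+1+\frac{\gamma\lambda}{1-\gamma}\Bigr)=-\lambda^{-\gamma}\mathcal R,
\]
where we substituted $\X=DF/\gamma-F$. The second entry is $\lambda^{-\gamma}(Q-p)$. Both are nonpositive. The first vanishes for $\lambda\le H$ and the second for $\lambda\ge H$.
\end{proof}

\section{Optimal strategy and verification}\label{sec:verification}

Let $\widetilde V(t,x,\xi)=\xi^{1-\gamma}\widetilde v(T-t,x/\xi)$. By \eqref{eq:affine} and \eqref{eq:candidate},
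\begin{equation}\label{eq:purchasevalue}
 \widetilde V(t,x,\xi)=\frac{d(\tau)^\gamma(x+p\xi)^{1-\gamma}}{1-\gamma}\qquad\text{for }x/\xi\ge\bar z(\tau).
\end{equation}
We show that one strategy attains $\widetilde V$ and that no strategy exceeds it.

\subsection{The candidate strategy}
If $x/\xi>\bar z(\tau)$, the strategy starts by raising income to $\Xi_t=(x+p\xi)/(p+\bar z(\tau))$. This leaves $X_t=\bar z(\tau)\Xi_t$, and by \eqref{eq:purchasevalue} it does not change $\widetilde V$. Otherwise $(X_t,\Xi_t)=(x,\xi)$. In both cases $\Lambda_t=\lambda(\tau,X_t/\Xi_t)$ lies in $[L(\tau),H(\tau)]$.

We now reflect at the two boundaries. By \citet[Theorem 2.6 and Corollary 2.4]{BKR2009}, the Skorokhod problem has a unique solution for any c\`adl\`ag path and any c\`adl\`ag lower and upper barriers, with values in $[-\infty,\infty)$ and $(-\infty,\infty]$ respectively, whose distance is bounded away from zero. The solution is nonanticipating, and it is continuous when the data are. The barriers $\log L(T-s)$ and $\log H(T-s)$ are continuous on $[t,T]$ in this extended sense, with $L(0)=0$, and they never meet. So there is a continuous adapted process $\Lambda$ on $[t,T]$, with values in $(0,\infty)$, such that $L(T-s)\le\Lambda_s\le H(T-s)$ and
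\[
 \mathrm d\log\Lambda_s=\nu\dd s+\frac\theta\gamma\dd B_s+\mathrm d\Gamma^L_s-\mathrm d\Gamma^H_s,\qquad\nu=b_0+2a\gamma .
\]
Here $\Gamma^L$ and $\Gamma^H$ are continuous and nondecreasing, vanish at time $t$, and grow only when $\Lambda$ is on the corresponding boundary. With all dual functions evaluated at $(T-s,\Lambda_s)$, define
\begin{equation}\label{eq:strategy}
 \Xi^*_s=\Xi_t\ee^{\Gamma^H_s},\qquad c^*_s=\Xi^*_s\Lambda_s,\qquad\pi^*_s=\frac\theta{\gamma\sigma}\,\Xi^*_sD\X,\qquad X^*_s=\Xi^*_s\X .
\end{equation}

\begin{lemma}\label{lem:attain}
The strategy \eqref{eq:strategy} is admissible with wealth $X^*$, and its objective equals $\widetilde V(t,x,\xi)$.
\end{lemma}

\begin{proof}
The controls are bounded along each path, and $X^*\ge0$. By Corollary~\ref{cor:smooth}, It\^o's formula applies to $\X$ and $Q$ for $s<T$. Using $\PP\X=\lambda-1$ and $2a\gamma=\theta^2/\gamma$,
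\[
 \mathrm dX^*=\Xi^*\Bigl[\Bigl(r\X+\frac{\theta^2}\gamma D\X-\Lambda+1\Bigr)\dd s+\frac\theta\gamma D\X\dd B+D\X\dd\Gamma^L-W\dd\Gamma^H\Bigr].
\]
As $D\X=0$ at $L$ and $W=p$ at $H$, this is \eqref{eq:wealth}. It extends to $s=T$ by continuity.

Let $G=\lambda^{-\gamma}(\X+Q)$. From $\PP(\X+Q)=\lambda$ and \eqref{eq:link} we get, on $\overline\Nr$,
\[
 G_\tau-aD^2G-\nu DG+\beta G=\lambda^{1-\gamma},\qquad DG=(1-\gamma)\lambda^{-\gamma}(\X+W).
\]
Thus $DG=0$ at $L$ and $DG=(1-\gamma)G$ at $H$. Moreover $|DG|\le|1-\gamma|G$, because $0\le W\le Q$. Consequently all finite variation terms cancel in the differential of the nonnegative process
\[
 \mathcal M_s=\ee^{-\beta(s-t)}(\Xi^*_s)^{1-\gamma}G+\int_t^s\ee^{-\beta(s'-t)}(c^*_{s'})^{1-\gamma}\dd s',
\]
and $\mathrm d\mathcal M=\vartheta\dd B$ with $|\vartheta|\le|\theta(1-\gamma)/\gamma|\,\mathcal M$. By localization and Gronwall's lemma, $\mathcal M$ is a martingale bounded in $L^2$. It is continuous at $T$, so $\E\mathcal M_T=\mathcal M_t$. Since $(\Xi^*_s)^{1-\gamma}G=(1-\gamma)\widetilde V(s,X^*_s,\Xi^*_s)$ and $X^*_T=c^*_T/K>0$, division by $1-\gamma$ gives the claim.
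\end{proof}

\subsection{Verification}

\begin{proposition}\label{prop:verify}
We have $V=\widetilde V$, and the strategy \eqref{eq:strategy} is optimal.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:attain} it suffices to bound the objective $J$ of an admissible strategy, and we may assume $J>-\infty$. For $x>0$ and $t<T$, Proposition~\ref{prop:primal} gives $0\le\widetilde V_\xi\le p\widetilde V_x$ and
\[
 \widetilde V_t+(rx+\sigma\theta\pi-c+\xi)\widetilde V_x+\tfrac12\sigma^2\pi^2\widetilde V_{xx}-\beta\widetilde V+u(c)\le0\qquad(c\ge0,\ \pi\in\mathbb R).
\]
In particular $\widetilde V$ does not increase in the direction $(-p,1)$ in which a purchase moves $(x,\xi)$. For $\epsilon>0$ the process $X^\epsilon_s=X_s+\epsilon\ee^{r(s-t)}\ge\epsilon$ solves \eqref{eq:wealth} with the same controls and initial wealth $x+\epsilon$. It\^o's formula and localization give stopping times $T_n<T$ with $T_n\uparrow T$ and
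\[
 \E\Bigl[\int_t^{T_n}\ee^{-\beta(s-t)}u(c_s)\dd s+\ee^{-\beta(T_n-t)}\widetilde V(T_n,X^\epsilon_{T_n},\Xi_{T_n})\Bigr]\le\widetilde V(t,x+\epsilon,\xi).
\]
The integral converges monotonically, since $u$ has one sign. As $\widetilde V$ is nondecreasing in $x$ and $\xi$, the variables $\widetilde V(T_n,X^\epsilon_{T_n},\Xi_{T_n})$ are bounded below by the constant $\min_{t\le s\le T}\widetilde V(s,\epsilon,\xi)$. They converge to $R(X^\epsilon_{T-})\ge R(X_T)$. Fatou's lemma yields $J\le\widetilde V(t,x+\epsilon,\xi)$, and we let $\epsilon\downarrow0$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Section~\ref{sec:construction} does not involve $T$. The functions $L$ and $H$ are smooth by Corollary~\ref{cor:smooth}. On $(\tau_p,\infty)$, so are $\bar z=\X(\cdot,H)$ and $d=(\bar z+p)/H$. By Proposition~\ref{prop:existence}, $d$ is continuous and positive on $[0,\infty)$.

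Part (i) is Proposition~\ref{prop:L}. Part (ii) follows from Proposition~\ref{prop:H}, \eqref{eq:affine} and \eqref{eq:zbar}; here $\bar z>0$ because $H>L$.

For (iii), Proposition~\ref{prop:verify} gives $v=\widetilde v$. The regularity, the signs and the equation then come from \eqref{eq:candidate} and Proposition~\ref{prop:primal}, and the explicit formula is \eqref{eq:purchasevalue}. By \eqref{eq:derivs}, $V_\xi=pV_x$ exactly where $Q=p$, that is, where $z\ge\bar z(\tau)$. If $z<\bar z(\tau)$, the optimal strategy buys nothing until $\Lambda$ reaches $H$, which takes a positive time. If $z>\bar z(\tau)$, it starts with a lump purchase. If $z=\bar z(\tau)$, then almost surely $\Gamma^H_s>0$ for every $s>t$. Otherwise the smoothness of $H$ would give $\theta(B_s-B_t)\le C(s-t)$ for all $s>t$ close to $t$, an event of probability zero.

For (iv), $v_z=\lambda^{-\gamma}\to L^{-\gamma}$ as $z\downarrow0$. Put $y=\log(\lambda/L)$. Corollary~\ref{cor:smooth} and Taylor's formula give, locally uniformly in $\tau$,
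\[
 z=\frac{1-L}{2a}\,y^2\bigl(1+O(y)\bigr),\qquad D\X=\frac{1-L}a\,y\bigl(1+O(y)\bigr).
\]
Hence $D\X=\sqrt{2(1-L)z/a}\,\bigl(1+O(\sqrt z)\bigr)$ and $\lambda^{-\gamma}=L^{-\gamma}\bigl(1+O(\sqrt z)\bigr)$. Substituting in \eqref{eq:derivs} proves \eqref{eq:curvature}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The interaction between the two constraints is confined to Lemma~\ref{lem:cuts}. It gives both dual functions locally bounded sources, after which smooth fit separates the contact sets and each boundary can be studied alone. The verification also shows that the whole family $\X^\delta$ converges, since every subsequential limit is the inverse of $v_z^{-1/\gamma}$, extended by zero.

We have reproved Theorem 2.4 of \citet{HaJeon2026} and, along the way, the optimality of their reflected strategy. Their further results on horizon effects, the comparison with frozen income, the long-run limit and the integral equations are not treated here. Their proofs of the comparison and of the long-run limit use the hodograph formulation, and we do not claim to replace it for those purposes.

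\end{document}
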